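# The Worst-Case Size of the Reduced Set in Least Angle Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-step model building, least angle regression (LARS) orders the candidate covariates and only the first $m$ are kept. We ask how large $m$ must be to keep every relevant covariate. Suppose that the correlations are known exactly, at most $k$ coefficients are nonzero, and the correlation matrix of the covariates has condition number at most $\kappa$. Let $M(k,\kappa)$ be the worst-case answer. We prove that, as $\kappa\downarrow1$ and uniformly in $k$,

$$\frac{M(k,\kappa)}{k}=\sec^2\Big(\min\Big\{\frac{(\kappa-1)\log k}{2\pi},\ \frac{\pi}{3}\Big\}\Big)+o(1).$$

Thus, for nearly uncorrelated covariates, $(1+o(1))k$ steps suffice exactly when $(\kappa-1)\log k\to0$, and the worst case levels off at $4k$. For every fixed $\kappa>1$ and large $k$, LARS can list $3\kappa-o(1)$ spurious covariates per relevant one. At the other extreme, $\sup_k M(k,\kappa)/k\sim16\kappa$ as $\kappa\to\infty$.

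The upper bounds extend, with an error term, to LARS applied to an estimated and possibly indefinite correlation matrix whose small principal submatrices are well conditioned.

## 1 Introduction

### 1.1 Motivation

Khan (2006) and Khan, Van Aelst and Zamar (2007) build a linear prediction model in two steps. LARS, computed from robust pairwise correlations, first sequences the covariates. All subsets of the first $m$ covariates, the *reduced set*, are then compared. A relevant covariate missed in the first step cannot be recovered, while each additional covariate doubles the cost of the second step. The constant in front of $k$ therefore matters.

The simulations of Khan (2006, Section 3.5) suggest that $m$ need only slightly exceed the number $k$ of relevant covariates. For uncorrelated covariates and exact correlations, $m=k$ is clearly enough. We ask whether this remains nearly true for nearly uncorrelated covariates, and what replaces it otherwise.

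### 1.2 Summary of results

The answer is governed by an angle. Multiply each regression coefficient by the reciprocal of the common correlation at which its covariate entered. The resulting vector has $k$ nonzero entries, whereas the vector of LARS signs has $m$ entries equal to $\pm1$. If the angle between them is $\theta$, then $m\le k\sec^2\theta$.

For $\kappa$ near 1, we show that this angle is at most about $(\kappa-1)\log k/(2\pi)$. An explicit family of designs attains the bound until the angle reaches $60$ degrees, and a second inequality shows that the ratio $m/k$ cannot then grow beyond $4+o(1)$. A different family determines the worst case for large $\kappa$. For a fixed intermediate $\kappa$ we obtain explicit upper and lower bounds, but not the exact constant.

### 1.3 Organization of subsequent sections

Section 2 reviews LARS and earlier work, and Section 3 states the main theorems. Section 4 rewrites the LARS path. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats estimated correlations, and Section 8 concludes. Two technical lemmas are proved in the Appendix.

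## 2 Review: LARS and related results

### 2.1 The LARS algorithm

LARS (Efron, Hastie, Johnstone and Tibshirani 2004) uses the data only through the correlation matrix $G$ of the covariates and the vector $r$ of their correlations with the response (Khan 2006, Section 3.3). Let $\lambda$ decrease from $\|r\|_\infty$ to $0$. Given the active set $A$ and its signs $s_A$, the coefficient vector is

$$\hat b_A(\lambda)=G_A^{-1}(r_A-\lambda s_A),\qquad \hat b_j(\lambda)=0\quad(j\notin A),$$

where $G_A$ is the principal submatrix indexed by $A$. A covariate is appended to the list when its entry in $r-G\hat b(\lambda)$ reaches $\pm\lambda$ with $\lambda>0$, and it keeps that sign. Tied covariates are all appended, in any order. No covariate is ever removed; we do not use the Lasso modification.

### 2.2 Earlier guarantees

Donoho and Tsaig (2008) proved recovery in exactly $k$ steps when all correlations between covariates are below about $1/(2k)$. Su (2018) located the first spurious covariate for random Gaussian designs. Gregory and Nordman (2026) studied the population LARS path and inference for it.

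Guarantees in terms of a restricted condition number are known for other algorithms. Orthogonal matching pursuit needs $O(k\kappa\log(2\kappa))$ steps (Zhang 2011). An adaptively regularized thresholding method needs a model of size $O(\kappa k)$ (Axiotis and Sviridenko 2021). Under a small-set expansion hypothesis, no polynomial-time method for sparse least squares improves the exponent of $\kappa$ (Lin, Mirrokni and Woodruff 2026). We know of no published result that determines the worst-case length of the LARS list under a condition-number assumption.

The logarithm in our result has a classical source. Triangular truncation of $n\times n$ matrices has norm of order $\log n$ (Kwapień and Pełczyński 1970), with leading constant $1/\pi$ (Angelos, Cowen and Narayan 1992). The same logarithm appears in the perturbation of Cholesky factors (Edelman and Mascarenhas 1995). We use these ideas, but prove the estimates that we need.

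## 3 Size of the reduced set

If the response is a linear function of the covariates plus an error uncorrelated with them, the population correlations satisfy $r=G\beta$. We call covariate $j$ *relevant* if $\beta_j\ne0$, and *spurious* otherwise.

**Definition 3.1. (Worst-case size)** *$M(k,\kappa)$ is the smallest $m$ with the following property. For every correlation matrix $G$ of any dimension with condition number at most $\kappa$, and every $\beta$ with at most $k$ nonzero entries, LARS applied to $(G,G\beta)$ lists all relevant covariates within its first $m$ steps. We put $c(\kappa)=\sup_kM(k,\kappa)/k$.*

The function $M$ is nondecreasing in both arguments, and $M(k,1)=k$.

**Theorem 3.1. (Secant law)** *As $\kappa\downarrow1$,*

$$\sup_{k\ge1}\left|\frac{M(k,\kappa)}{k}-\sec^2\Big(\min\Big\{\frac{(\kappa-1)\log k}{2\pi},\ \frac{\pi}{3}\Big\}\Big)\right|\longrightarrow0 .$$

For the next statement, let

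$$U(\kappa)=\begin{cases}4\big(\sqrt{1-\kappa^{-1/2}}+\sqrt{2-\kappa^{-1/2}}\big)^4,&1<\kappa\le9/4,\\ 16\kappa,&\kappa\ge9/4.\end{cases}$$

**Theorem 3.2. (Fixed condition number)** *For every $\kappa>1$,*

$$1+3\kappa\ \le\ \liminf_{k\to\infty}\frac{M(k,\kappa)}{k}\ \le\ c(\kappa)\ \le\ U(\kappa).$$

*Moreover,*

$$\lim_{\kappa\downarrow1}c(\kappa)=4,\qquad\lim_{\kappa\to\infty}\frac{c(\kappa)}{\kappa}=16 .$$

In particular, $c$ jumps from 1 to 4 at $\kappa=1$. The proofs are completed in Section 6.4.

## 4 LARS expressed in terms of the Cholesky factor

Let $x_1,\dots,x_p$ be a basis of a Euclidean space, with Gram matrix $G$, and let $r_j=\langle x_j,y\rangle$. Let $e_1,\dots,e_p$ be the Gram–Schmidt basis and $y_i=\langle y,e_i\rangle$. For *knots* $0<\tau_1\le\dots\le\tau_p$, define

$$v(\tau)=\sum_i y_i\min(\tau,\tau_i)\,e_i,\qquad z_j(\tau)=\langle x_j,v(\tau)\rangle. \tag{4.1}$$

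The *trajectory* $z_j$ is linear between knots and constant after $\tau_j$. The following elementary lemma uses $\tau=1/\lambda$ as time.

**Lemma 4.1. (The LARS path)**

*(a) Suppose that LARS first lists $1,\dots,m$, at times $\tau_1,\dots,\tau_m$, and set $\tau_j=\tau_m$ for $j>m$. Then all $|z_j(\tau)|\le1$ for $\tau\le\tau_m$, and $|z_j(\tau_m)|=1$ for $j\le m$.*

*(b) Conversely, suppose that the knots are distinct and that $|z_j(\tau)|<1=z_j(\tau_j)$ for all $j$ and $\tau<\tau_j$. Then LARS lists $1,\dots,p$ in this order, at times $\tau_1,\dots,\tau_p$.*

**Proof.** Consider the scaled residual $\tau\{y-\sum_j\hat b_j(1/\tau)x_j\}$. While the active set is $A$, its inner products with the active vectors are constant, and it differs from $\tau y$ by an element of their span. Its derivative is therefore the component of $y$ orthogonal to that span. For $A=\{1,\dots,j\}$ this is $\sum_{i>j}y_ie_i$, so the scaled residual equals $v(\tau)$. A covariate enters when its inner product with the scaled residual reaches $\pm1$. This gives (a), and (b) follows by induction on the knots. ■

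## 5 Upper bounds

Both upper bounds say that a rescaled coefficient vector cannot be concentrated on few entries. We state them for arbitrary inputs, as needed in Section 7.

**Proposition 5.1. (Spread of the rescaled coefficients)** *Suppose that LARS, applied to a symmetric matrix $G$ and a vector $r$, has listed $m$ covariates at times $\tau_1\le\dots\le\tau_m$. Let $J$ be a set containing them such that $G_J$ is positive definite with condition number at most $\kappa$, where $\kappa>1$. Set $\tau_j=\tau_m$ for the other members of $J$, and*

$$t_j=\tau_j\,(G_J^{-1}r_J)_j,\qquad j\in J .$$

*Then $t\neq0$, and the following bounds hold.*

*(a) $m\|t\|_2^2\le U(\kappa)\|t\|_1^2$.*

*(b) $m\|t\|_2^2\le\sec^2(\Phi)\,\|t\|_1^2$, provided that*

$$\Phi=(\sqrt\kappa-1)\Big(\frac{\log B}{\pi}+\frac32\Big)<\frac\pi2,\qquad\text{where } B=\min\{m,\ 1+\log(\tau_m/\tau_1)\}.$$

Part (b) needs a lemma, proved in Section 9.1. Here $\circ$ is the entrywise product, and matrix norms are spectral norms.

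**Lemma 5.1. (Smoothed triangular truncation)** *With the knots and $B$ as above, let $W_{ij}=\min(1,\tau_i/\tau_j)$. Then every matrix $E$ satisfies*

$$\|W\circ E\|\le(\pi^{-1}\log B+3/2)\,\|E\|.$$

**Proof of Proposition 5.1.** Discarding the covariates outside $J$ does not change the first $m$ steps. Number $J$ with the listed covariates first, in their order of entry. Write $G_J=R^{\mathsf T}R$ with $R$ upper triangular, and let the eigenvalues of $G_J$ lie in $[\mu,\kappa\mu]$. Apply Lemma 4.1 to the columns of $R$ and to $y=RG_J^{-1}r_J$. With $D=\operatorname{diag}(\tau_j)$,

$$w:=v(\tau_m)=DRD^{-1}t,\qquad z:=R^{\mathsf T}w,\qquad\|z\|_\infty\le1,\qquad\|z\|_2\ge\sqrt m. \tag{5.1}$$

In particular, $t\ne0$.

*Part (a).* Let $P_s(\omega)=s/\{\pi(s^2+\omega^2)\}$ for $s>0$. Its Fourier transform is $e^{-s|u|}$, and the knots are nondecreasing. Hence, for every upper triangular $Q$,

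$$D^sQD^{-s}=\int D^{\mathrm i\omega}QD^{-\mathrm i\omega}P_s(\omega)\,d\omega. \tag{5.2}$$

The matrices $D^{\mathrm i\omega}$ are unitary. Taking $Q=R^{-1}$ and $s=1$ gives

$$\|t\|_2\le\|w\|_2/\sqrt\mu. \tag{5.3}$$

Since $|z_j|\le1$ on $[0,\tau_j]$, integration by parts shows that $\int_0^{\tau_j}(\tau/\tau_j)^s\,dz_j(\tau)$ lies in $[-2,2]$. By (4.1), this integral equals

$$\frac1{1+s}\sum_{i\le j}R_{ij}(\tau_i/\tau_j)^sw_i .$$

Multiplying by $t_j$ and summing, we obtain

$$F(s):=\langle D^sRD^{-s}t,\,w\rangle\le2(1+s)\|t\|_1. \tag{5.4}$$

Put $\Gamma=\sqrt{\kappa\mu}\,\|t\|_2\|w\|_2$ and $\delta=1-\kappa^{-1/2}$. By (5.2), $\Gamma-F(s)$ is the integral against $P_s$ of the nonnegative function

$$\Gamma-\operatorname{Re}\langle D^{\mathrm i\omega}RD^{-\mathrm i\omega}t,w\rangle .$$

For $s\le1$ we have $P_s\le P_1/s$. Also, $F(1)=\|w\|_2^2\ge\kappa^{-1/2}\Gamma$ by (5.3). Therefore

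$$\Gamma-F(s)\le\{\Gamma-F(1)\}/s\le\delta\Gamma/s .$$

By (5.1), $\Gamma\ge\sqrt m\,\|t\|_2$. Together with (5.4), this yields

$$\sqrt m\,\|t\|_2\le\frac{2s(1+s)}{s-\delta}\,\|t\|_1,\qquad\delta<s\le1 .$$

Take $s=\delta+\sqrt{\delta+\delta^2}$ if $\delta\le1/3$, and $s=1$ otherwise. The factor on the right is then $\sqrt{U(\kappa)}$.

*Part (b).* We bound the angle between $z$ and $t$. Let $H$ be a positive multiple of $G_J$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. For $0\le u\le1$, let $R_u$ be the Cholesky factor of $H^u$, and put

$$\zeta_u=R_u^{\mathsf T}DR_uD^{-1}t .$$

Then $\zeta_0=t$, and $\zeta_1$ is a positive multiple of $z$.

Denote differentiation in $u$ by a dot. The matrix $\Lambda=\dot R_uR_u^{-1}$ is upper triangular. Write $R_u=O_uH^{u/2}$ with $O_u$ orthogonal. Differentiating $R_u^{\mathsf T}R_u=H^u$ gives

$$E:=\Lambda+\Lambda^{\mathsf T}=O_u(\log H)O_u^{\mathsf T},\qquad\|E\|\le\tfrac12\log\kappa .$$

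Comparing entries shows that $\Lambda^{\mathsf T}+D\Lambda D^{-1}=W\circ E$. Thus

$$\dot\zeta_u=R_u^{\mathsf T}(W\circ E)(R_u^{\mathsf T})^{-1}\zeta_u .$$

Since $\|R_u\|\|R_u^{-1}\|\le\kappa^{u/2}$, Lemma 5.1 bounds the angle between $\zeta_0$ and $\zeta_1$ by

$$\int_0^1\frac{\|\dot\zeta_u\|_2}{\|\zeta_u\|_2}\,du\le\Big(\frac{\log B}{\pi}+\frac32\Big)\int_0^1\frac{\log\kappa}{2}\,\kappa^{u/2}\,du=\Phi .$$

Finally, (5.1) gives $\|t\|_1\ge\langle z,t\rangle\ge\sqrt m\,\|t\|_2\cos\Phi$. ■

Now let $r=G\beta$ as in Definition 3.1. Let $m$ be the step at which the last relevant covariate enters, and let $J$ consist of the first $m$ covariates. Then $t_j=\tau_j\beta_j$, so $\|t\|_1^2\le k\|t\|_2^2$. Hence

$$m\le U(\kappa)\,k,\qquad\text{and}\qquad m\le k\sec^2\Phi\quad\text{if }\Phi<\pi/2. \tag{5.5}$$

**Remark 5.1.** Let $\beta_{\min}$ be the smallest nonzero $|\beta_j|$. Here $\|z\|_2=\sqrt m$, and we may take $\mu\ge1/\kappa$. So (5.1) and (5.3) give $\tau_m\beta_{\min}\le\|t\|_2\le\kappa\sqrt m$. Also $\tau_1\ge1$, because $r$ consists of correlations. Hence $B\le1+\log(\kappa\sqrt m/\beta_{\min})$. If $k\to\infty$ and $\beta_{\min}$ is at least a fixed power of $1/k$, the weaker condition $(\kappa-1)\log\log k\to0$ already gives $m\le(1+o(1))k$.

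## 6 Lower bounds

### 6.1 Schemes and copies

It is convenient to build examples first without standardizing the covariates.

**Definition 6.1. (Scheme)** *A scheme consists of a basis $x_1,\dots,x_p$, distinct knots $\tau_1<\dots<\tau_p$, and a vector $y=\sum_j\beta_jx_j$ with $\beta_p\neq0$, such that the trajectories (4.1) satisfy*

$$|z_j(\tau)|<\vartheta_j:=z_j(\tau_j)\qquad\text{for all }j\text{ and }0\le\tau<\tau_j .$$

*We call $\vartheta_j$ the threshold of $x_j$.*

**Lemma 6.1. (Copies)** *Given a scheme and integers $n_j\ge2$, let $\kappa$ be the condition number of the Gram matrix of the vectors $\sqrt{n_j}\,x_j/\vartheta_j$. Let $k=\sum_{j:\beta_j\ne0}n_j$. Then $M(k,\kappa)\ge\sum_jn_j$.*

The proof is in Section 9.2.

### 6.2 A slow rotation

The first construction turns the relevant and spurious directions into each other, by a small amount at each of many scales.

**Proposition 6.1. (Slow rotation)** *For $\gamma\ge1$ and $0<\theta\le\pi/3$,*

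$$\liminf_{k\to\infty}\ \frac1k\,M\Big(k,\ \gamma^2\Big(1+\frac{2\pi\theta}{\log k}\Big)\Big)\ge1+\gamma^2\tan^2\theta .$$

**Proof.** Fix $\theta_0\in(0,\theta)$. For a large integer $N$, put

$$\epsilon=\theta_0\Big/\sum_{l=1}^Nl^{-1},\qquad\eta=\epsilon^2 .$$

Unless stated otherwise, error terms refer to $N\to\infty$ and are uniform in all indices.

*Step 1: a nearly unitary triangular matrix.* Write $(1-\xi)^{\mathrm i\epsilon}=\sum_na_n\xi^n$ for $|\xi|<1$. Let $T$ be the $N\times N$ upper triangular matrix with $T_{lj}=a_{j-l}$. This function and its reciprocal are bounded by $e^{\pi\epsilon/2}$ on the unit disc. The matrices $T$ and $T^{-1}$ are finite sections of the corresponding Toeplitz operators, so

$$\|T\|,\ \|T^{-1}\|\le e^{\pi\epsilon/2}. \tag{6.1}$$

The partial sums of the coefficients are

$$a_0+\dots+a_n=\prod_{l=1}^n(1-\mathrm i\epsilon/l)=:C_n-\mathrm iS_n .$$

For $0\le n\le N$, this product has modulus in $[1,e^{\epsilon^2}]$ and argument $-\sum_{l\le n}\arctan(\epsilon/l)\in[-\theta_0,0]$. Moreover,

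$$C_n=C_{n-1}-\epsilon S_{n-1}/n,\qquad S_n=S_{n-1}+\epsilon C_{n-1}/n .$$

Consequently,

$$\tfrac12<\cos\theta_0\le C_n\le1,\qquad0=S_0<S_1=\epsilon<S_2<\cdots. \tag{6.2}$$

Also, $(C_n,S_n)\to(\cos\theta_0,\sin\theta_0)$ uniformly for $N/\log N\le n\le N$. We set $C_{-1}=S_{-1}=0$.

*Step 2: the covariates.* Regard $\mathbb C^N$, with standard basis $e_1,\dots,e_N$, as a real Euclidean space. Define

$$x_j'=\mathrm i\gamma\,Te_j,\qquad x_j=(1+\mathrm i\eta)Te_j,\qquad y=\sum_jq^{-j}x_j,$$

where $q>2$ is chosen below. The $x_j$ are relevant and the $x'_j$ are spurious. Order them as $x_1',x_1,x_2',x_2,\dots$, with knots $\tau_j'=q^j/2$ and $\tau_j=q^j$. The Gram–Schmidt basis is $\mathrm ie_1,e_1,\mathrm ie_2,e_2,\dots$.

The real-linear map $(b,b')\mapsto(1+\mathrm i\eta)b+\mathrm i\gamma b'$ has singular values in $[1-\eta,\gamma+\eta]$. By (6.1), the Gram matrix of the $2N$ vectors has condition number at most

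$$\gamma^2e^{2\pi\epsilon}\{1+O(\epsilon^2)\}. \tag{6.3}$$

*Step 3: the trajectories.* Hold $N$ fixed and let $q\to\infty$. The $l$th complex coordinate of $y$ is $q^{-l}\{1+\mathrm i\eta+o(1)\}$. With $\tau_0=0$, it follows that

$$v(\tau_h)\to(1+\mathrm i\eta/2)\sum_{l\le h}e_l,\qquad v(\tau_h')-v(\tau_{h-1})\to\tfrac12(1+\mathrm i\eta)e_h. \tag{6.4}$$

Fix $q$ so large that every trajectory is within $\eta/20$ of its limit at every knot. Then, for $0\le h\le j$,

$$z_j(\tau_h)=C_{j-1}-C_{j-1-h}+O(\eta),\qquad z_j'(\tau_h)/\gamma=S_{j-1}-S_{j-1-h}+O(\eta).$$

The value of each trajectory at $\tau_h'$ is within $O(\eta)$ of the mean of its values at $\tau_{h-1}$ and $\tau_h$. Since trajectories are piecewise linear, it suffices to check Definition 6.1 at the knots.

For $x_j$, the threshold is $\vartheta_j=C_{j-1}+O(\eta)$. At earlier knots, the main terms lie between $C_{j-1}-1$ and $C_{j-1}-\frac12$. By (6.2), their absolute values are below $C_{j-1}$ by at least $\min\{2\cos\theta_0-1,\frac12\}>0$. So the condition holds for large $N$.

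For $x_j'$, (6.4) shows that $z_j'/\gamma$ increases by at least $\eta/3$ between $\tau_{j-1}$ and $\tau_j'$. This settles $j=1$. For $j\ge2$, its value at $\tau_{j-1}$ is $S_{j-1}+O(\eta)$. At earlier knots, the main terms lie in $[0,S_{j-1}-\epsilon/2]$. Since $\eta=o(\epsilon)$, the condition holds again. In all cases,

$$\vartheta_j'=\gamma S_{j-1}+O(\eta),\qquad\vartheta'_j\ge\eta/3 .$$

We therefore have a scheme.

*Step 4: counting.* Let $K=\epsilon^{-6}$, and give a vector with threshold $\vartheta$ the multiplicity $n=\lceil K\vartheta^2\rceil$. Then $K\le n/\vartheta^2\le K(1+9\epsilon^2)$. Hence the condition number in Lemma 6.1 still satisfies (6.3). The numbers of relevant covariates and of all covariates are

$$k_N=KN\{\cos^2\theta_0+o(1)\},\qquad m_N=KN\{\cos^2\theta_0+\gamma^2\sin^2\theta_0+o(1)\}.$$

Since $K$ is of order $\log^6N$, we have $k_{N+1}/k_N\to1$ and $\epsilon\sim\theta_0/\log k_N$.

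Given a large $k$, take the largest $N$ with $k_N\le k$. Because $\theta_0<\theta$, the bound (6.3) is at most $\gamma^2(1+2\pi\theta/\log k)$. Lemma 6.1 shows that the lower limit in the proposition is at least $1+\gamma^2\tan^2\theta_0$. Let $\theta_0\uparrow\theta$. ■

### 6.3 Large condition numbers

To approach equality in (5.4) at $s=1$, a relevant trajectory must wait at $-1$ and rise to $+1$ just before its knot. The next construction uses spurious covariates to arrange this.

**Proposition 6.2. (Sharpness of 16)** *For every $C<16$ there is a $k$ such that $M(k,\kappa)\ge C\kappa k$ for all sufficiently large $\kappa$.*

**Proof.** Choose $q>1$, $a>0$ and an integer $K\ge2$ with

$$a\Big(1+\frac1{K(q-1)}\Big)^2<2\Big(1+\frac1q\Big). \tag{6.5}$$

Fix an integer $n>1/(q-1)$, and let $\eta>0$ be sufficiently small given these choices.

*Step 1: the covariates.* Take an orthonormal basis $f_0,e_0,\dots,f_{n+1},e_{n+1}$, in this order. Attach the knot $\sigma_j=\eta+q^j-1$ to $f_j$ and the knot $\tau_j=\sigma_j+\eta$ to $e_j$. For $1\le j\le n$, put

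$$\beta_j=aq^{-j},\qquad\ell_j=K+n+1-j,\qquad B_j=\frac2{\sigma_j-\sigma_{j-1}},\qquad y_j=\beta_j+\sum_{l=j+1}^n\frac{\beta_l}{\ell_l}.$$

Also put $\beta_0=y_0=1/(3\eta)$, $\beta_{n+1}=y_{n+1}=\eta$ and $B_{n+1}=0$. Define positive numbers $g_j$ by $g_{n+1}=\eta^2$ and

$$g_0^2=y_0^2-\beta_1B_1-\frac1\eta\sum_{j=1}^n\beta_j,\qquad g_j^2=\beta_jB_j-\beta_{j+1}B_{j+1}-y_j^2\quad(1\le j\le n).$$

The first expression is positive for small $\eta$. The others are positive by (6.5), because

$$\beta_jB_j-\beta_{j+1}B_{j+1}\ge2a(1+1/q)q^{-2j},\qquad y_j\le aq^{-j}\Big(1+\frac1{K(q-1)}\Big).$$

Write $\rho_j=f_j/g_j$. The relevant covariates are $x_0=e_0+y_0\rho_0$, $x_{n+1}=e_{n+1}+\eta f_{n+1}$, and

$$x_j=e_j+(B_j-y_j)\rho_j-B_j\rho_{j-1}+\frac1{\ell_j}\sum_{i=1}^{j-1}(e_i-y_i\rho_i)-\frac{\rho_0}{\eta},\qquad1\le j\le n .$$

The spurious covariates are $x_j'=f_j$ for $0\le j\le n$, and

$$x_{n+1}'=e_1+\dots+e_n+\sqrt Kf_{n+1}.$$

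In the order $x_0',x_0,\dots,x_{n+1}',x_{n+1}$, these vectors have the chosen basis as their Gram–Schmidt basis. Comparing coefficients gives

$$y:=\sum_j\beta_jx_j=\sum_j(g_jf_j+y_je_j).$$

*Step 2: the trajectories.* We have $\langle\rho_i,v(\tau)\rangle=\min(\tau,\sigma_i)$. Write $[\alpha,\alpha']_\tau=\min(\tau,\alpha')-\min(\tau,\alpha)$. For $1\le j\le n$,

$$z_j(\tau)=-\frac{\min(\tau,\eta)}{\eta}+B_j[\sigma_{j-1},\sigma_j]_\tau+y_j[\sigma_j,\tau_j]_\tau+\frac1{\ell_j}\sum_{i=1}^{j-1}y_i[\sigma_i,\tau_i]_\tau .$$

This trajectory falls to $-1$ on $[0,\eta]$ and is nondecreasing afterwards. It increases strictly just before $\tau_j$, and its final value is greater than 1 and equal to $1+O(\eta)$.

All other trajectories increase strictly up to their knots. So we have a scheme. The thresholds of $x_0$ and $x_{n+1}$ are at most 1, and the threshold of $x_{n+1}'$ is

$$\vartheta_*\ge\sum_{i=1}^ny_i\tau_i\ge a\Big(n-\frac1{q-1}\Big).$$

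*Step 3: conditioning.* Let $\mathcal F$ be the span of the spurious covariates. For $1\le j\le n$, the vector $x_j$ is congruent modulo $\mathcal F$ to the Helmert contrast

$$h_j=e_j-\frac1{\ell_j}\Big(\sum_{i=j}^ne_i+\sqrt Kf_{n+1}\Big).$$

The vectors $e_0,h_1,\dots,h_n,e_{n+1}$ are orthogonal to one another and to $\mathcal F$, and $\|h_j\|^2=1-1/\ell_j$. Hence, for all coefficients $b_j$,

$$\operatorname{dist}\Big(\sum_jb_jx_j/\vartheta_j,\ \mathcal F\Big)^2\ge\mu_0\|b\|_2^2,\qquad\mu_0=1-\frac1K-O(\eta). \tag{6.6}$$

Apply Lemma 6.1 with multiplicity 2 for each relevant covariate, $N$ for $x_0',\dots,x_n'$, and $N^2$ for $x_{n+1}'$. Then $k=2(n+2)$, and at least $N^2$ steps are needed.

Let $N\to\infty$. The largest eigenvalue of the Gram matrix in that lemma is $N^2(n+K)/\vartheta_*^2+O(N)$. Its inverse converges to a matrix that vanishes outside the relevant block. That block is half the inverse of the Schur complement whose quadratic form appears in (6.6). So the smallest eigenvalue is at least $2\mu_0-o(1)$.

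For each large $\kappa$, choose the largest $N$ giving a condition number at most $\kappa$. We obtain

$$\liminf_{\kappa\to\infty}\frac{M(k,\kappa)}{\kappa k}\ge\frac{\mu_0\vartheta_*^2}{(n+K)(n+2)} .$$

By taking $n$ large and then $\eta$ small, the right side can be made to exceed any number below $a^2(1-1/K)$. Condition (6.5) allows $a$ arbitrarily close to 4, with $q$ close to 1 and $K$ large. ■

### 6.4 Proofs of the main theorems

**Proof of Theorem 3.1.** It suffices to consider sequences with $\kappa\downarrow1$ and

$$(\kappa-1)\log k/(2\pi)\to\theta\in[0,\infty].$$

By (5.5), the number of steps satisfies $m\le U(\kappa)k=(4+o(1))k$. This is the required upper bound when $\theta\ge\pi/3$. When $\theta<\pi/3$, it gives $\log B\le\log k+O(1)$, so that $\Phi\le\theta+o(1)$. The second bound in (5.5) then gives $m/k\le\sec^2\theta+o(1)$.

For $\theta=0$, the lower bound is $M(k,\kappa)\ge k$. For $\theta>0$, we have $k\to\infty$. If $0<\theta'<\min\{\theta,\pi/3\}$, then eventually $\kappa\ge1+2\pi\theta'/\log k$. Proposition 6.1 with $\gamma=1$ gives $M(k,\kappa)/k\ge\sec^2\theta'-o(1)$. Let $\theta'$ increase to $\min\{\theta,\pi/3\}$. ■

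**Proof of Theorem 3.2.** The upper bound is (5.5). For the lower bound, use Proposition 6.1 with $\theta=\pi/3$ and $1\le\gamma<\sqrt\kappa$, and let $\gamma\uparrow\sqrt\kappa$. Both $1+3\kappa$ and $U(\kappa)$ tend to 4 as $\kappa\downarrow1$. The limit at infinity follows from $U(\kappa)=16\kappa$ for large $\kappa$ and Proposition 6.2. ■

## 7 Plug-in LARS

A matrix of robust pairwise correlations need not be positive semidefinite, and the estimates need not satisfy $r=G\beta$. The upper bounds tolerate both defects.

**Corollary 7.1. (Estimated correlations)** *Let $\hat G$ be symmetric, and suppose that all its principal submatrices of order at most $m+k$ have eigenvalues in $[\mu,\kappa\mu]$, where $\mu>0$ and $\kappa>1$. Let $V=U(\kappa)$. If $\Phi_m=(\sqrt\kappa-1)(\pi^{-1}\log m+3/2)<\pi/2$, we may instead take $V=\sec^2\Phi_m$. Assume that $m>Vk$.*

*Let $A$ be the set of the first $m$ covariates listed by LARS applied to $(\hat G,\hat r)$, or the whole list if it is shorter. Then every $\beta$ with a support $\mathcal S$ of size at most $k$ satisfies*

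$$\|\beta_{\mathcal S\setminus A}\|_2\le\Big(1+\frac1{V^{-1/2}-\sqrt{k/m}}\Big)\frac{\sqrt{m+k}}{\mu}\,\|\hat r-\hat G\beta\|_\infty .$$

**Proof.** Let $J=A\cup\mathcal S$ and $b=\hat G_J^{-1}\hat r_J$. Then

$$\Delta:=\|b-\beta_J\|_2\le\sqrt{m+k}\,\|\hat r-\hat G\beta\|_\infty/\mu .$$

If LARS reaches $\lambda=0$ with fewer than $m$ covariates, then $b$ vanishes outside $A$, so $\|\beta_{\mathcal S\setminus A}\|_2\le\Delta$. Otherwise, Proposition 5.1 and $|J\setminus\mathcal S|\le m$ give

$$\sqrt{m/V}\,\|t\|_2\le\|t\|_1\le\sqrt k\,\|t\|_2+\sqrt m\,\tau_m\Delta .$$

Combine this with $\|t\|_2\ge\tau_m(\|\beta_{\mathcal S\setminus A}\|_2-\Delta)$. ■

For example, suppose that every estimated correlation is within $\varepsilon$ of its population value, whether the error comes from sampling, contamination or intrinsic bias. Then $\|\hat r-\hat G\beta\|_\infty\le\varepsilon(1+\|\beta\|_1)$ for the population coefficients $\beta$. The eigenvalues of the submatrices in the corollary move by at most $(m+k)\varepsilon$.

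## 8 Conclusion

With exact correlations, we have determined the worst-case size of the LARS reduced set, to leading order, at both ends of the range of condition numbers. For $\kappa$ near 1 it rises from $k$ to $4k$ according to a secant law in $(\kappa-1)\log k$. For large $\kappa$, the worst ratio of its size to $k$ is asymptotic to $16\kappa$.

The examples use coefficients of widely different sizes. Remark 5.1 shows that this is necessary near $\kappa=1$, so our results do not conflict with simulations in which the coefficients are comparable. The exact value of $c(\kappa)$ for a fixed $\kappa>1$ remains open.

## 9 Appendix

### 9.1 Proof of Lemma 5.1

First consider labels $b_i\in\{0,\dots,n-1\}$ and the multiplier $\mathbf 1\{b_i\ge b_j\}$. It equals $\chi(b_i-b_j)$, where $\chi$ is the $2n$-periodic indicator of $\{0,\dots,n-1\}$. Expand

$$\chi(l)=\sum_{h=0}^{2n-1}\hat\chi_he^{\mathrm i\pi hl/n}.$$

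Each exponential acts on a matrix by unitary conjugation. The norm of the multiplier is therefore at most

$$\sum_h|\hat\chi_h|=\frac12+\frac1{2n}\sum_{j=1}^n\csc\frac{(2j-1)\pi}{2n}.$$

The first and last terms of the scaled sum are each at most $1/2$. For $n\ge2$, convexity bounds the remaining terms by

$$\frac1{2\pi}\int_{\pi/n}^{\pi-\pi/n}\csc u\,du=\frac1\pi\log\cot\frac{\pi}{2n}\le\frac{\log n}{\pi}.$$

So the norm is at most $\pi^{-1}\log n+3/2$. This also holds for $n=1$.

Now let $b_i$ be the number of points of a unit-rate Poisson process in $(\log\tau_1,\log\tau_i]$. Then $P(b_i\ge b_j)=W_{ij}$. The number $n$ of distinct labels is at most $m$, and its mean is at most $1+\log(\tau_m/\tau_1)$. Relabel in increasing order, apply the preceding bound, and use Jensen's inequality. ■

### 9.2 Proof of Lemma 6.1

Dividing $x_j$ by $\vartheta_j$, we may assume that all thresholds equal 1. Lemma 4.1(b) then describes the LARS path. Let $\tilde G=(\sqrt{n_in_j}\langle x_i,x_j\rangle)$. Let $I_0$ be the smallest interval containing its spectrum, with midpoint $\nu$. Put

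$$\nu_j=\nu+\frac{\nu-\tilde G_{jj}}{n_j-1},$$

which lies in $I_0$.

Replace $x_j$ by the $n_j$ copies $x_j+\xi_{jl}$. Here the $\xi_{jl}$ lie in new, mutually orthogonal spaces, one for each $j$, and have Gram matrix $\nu_j(I-\mathbf 1\mathbf 1^{\mathsf T}/n_j)$. They sum to zero, so $x_j$ is the mean of its copies. Thus $y$ has exactly $k$ nonzero coefficients in the new basis.

The new Gram matrix acts as $\tilde G$ on vectors that are constant within groups. It acts as $\nu_j$ on vectors that are supported on group $j$ and sum to zero. Its condition number is therefore $\kappa$. Its diagonal entries all equal

$$\tilde G_{jj}/n_j+\nu_j(1-1/n_j)=\nu,$$

so a common rescaling turns it into a correlation matrix without changing the list.

The vectors $y$ and $v(\tau)$ are orthogonal to every $\xi_{jl}$. Once the first $j$ groups are active, the component of $y$ orthogonal to their span is the same as before. By induction, the path $v$ is unchanged and group $j$ enters at time $\tau_j$. The last group is relevant, so all $\sum_jn_j$ steps are needed. ■

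The conclusion does not depend on our convention for ties. After the earlier groups are projected out, the copies in a group have a positive definite Gram matrix $\alpha\mathbf 1\mathbf 1^{\mathsf T}+\alpha'I$ and a common slope $g>0$. If only $l$ of them were made active, the others would have slope $g\alpha'/(l\alpha+\alpha')>0$, and would have to enter at once.
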